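\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\THB}{\mathrm{TH}}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\title{Theta Bodies of Smooth Varieties and Hilbert's Three Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider irreducible real affine varieties of dimension $m\geq 1$ and even degree $\delta$ that have no singular point, real or complex, and whose real locus is compact and nonempty. We prove that the theta bodies of all such varieties reach the convex hull in finitely many steps if and only if $m=1$, $\delta=2$ or $(m,\delta)=(2,4)$. These are the cases in which, by Hilbert's theorem, every nonnegative polynomial of degree $\delta$ in $m$ variables is a sum of squares. In particular, finite convergence holds for all smooth compact quartic surfaces and fails for an explicit smooth sextic surface in $\RR^3$. The main tool works for every $m$ and $\delta$. It decomposes a nonnegative polynomial on such a variety into nonnegative polynomials in $m$ variables, with uniform degree bounds, and it shows that the $k$-th theta body is always within $O(k^{-2})$ of the convex hull. In Hilbert's three cases we also characterize finite convergence for singular irreducible hypersurfaces with compact, Zariski dense real locus.
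\end{abstract}

\section{Introduction}

A hierarchy of semidefinite relaxations is most useful when one of its members is exact, since a single semidefinite program then handles every linear objective. This article asks when that happens for the theta bodies of a smooth algebraic set.

Let $I$ be an ideal in $\RR[x]=\RR[x_1,\ldots,x_n]$. A polynomial is \emph{$k$-sos mod $I$} if it is congruent modulo $I$ to a sum of squares (sos) of polynomials of degree at most $k$. The \emph{theta body} $\THB_k(I)\subseteq\RR^n$ is cut out by the inequalities $\ell\geq0$ in which $\ell$ is linear, meaning of degree at most one, and $k$-sos mod $I$. These bodies were introduced by Gouveia, Parrilo and Thomas \cite{GPT} in response to a question of Lov\'asz. The ideal is \emph{$\THB$-exact} if some $\THB_k(I)$ is the closed convex hull of its real zeros.

By a \emph{compact real variety} we mean the complex zero set $V\subseteq\CC^n$ of a prime, real radical ideal $I$, such that $V$ has dimension $m\geq1$ and $V_\RR=V\cap\RR^n$ is compact. Thus $V$ is irreducible and $V_\RR$ is Zariski dense in it. The degree $\delta$ of $V$ is that of its projective closure, and it is always even. We call $V$ \emph{smooth} if it has no singular point in $\CC^n$. Nothing is assumed at infinity. We write $\RR[V]=\RR[x]/I$, and we say that $V$ is $\THB$-exact when $I$ is.

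Gouveia and Netzer \cite{GN} showed that certain singular points on the boundary of the convex hull prevent $\THB$-exactness; see also \cite{OO}. In their survey \cite[Sect.~4]{GT}, Gouveia and Thomas pointed out that no smooth counterexample was known to them. They asked for an explanation of the good behavior of the smooth hypersurfaces that had been examined, or else for badly behaved ones. We give both, and we locate the boundary between them in terms of dimension and degree. Call $(m,\delta)$ a \emph{Hilbert pair} if
$$m=1,\qquad \delta=2,\qquad\text{or}\qquad (m,\delta)=(2,4).$$
Hilbert \cite{Hil} proved that these are the pairs for which all nonnegative polynomials of degree $\delta$ on $\RR^m$ are sos. Our main result, Theorem~\ref{thm:main}, says that \emph{all smooth compact real varieties of dimension $m$ and degree $\delta$ are $\THB$-exact if and only if $(m,\delta)$ is a Hilbert pair}. There is no assumption on curvature, convexity or codimension. The first failure is the surface
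\begin{equation}\label{eq:sextic}
z-z^6=(y^2-x^3)^2+y^6 .
\end{equation}

This article is organized as follows. In Section~2 we show that nonnegative polynomials on a smooth compact real variety are assembled from nonnegative polynomials on $\RR^m$, and we deduce a rate of convergence. Section~3 proves the main result. It also determines the pairs $(m,\delta)$ for which each valid linear inequality is guaranteed to hold on some theta body, depending on the inequality. In Section~4 we allow singularities and characterize the $\THB$-exact compact real hypersurfaces in Hilbert's cases. For quartic surfaces the answer involves nonreal singular points. Section~5 contains two further examples.

The closest earlier work is that of Scheiderer. He proved finite convergence for smooth compact curves \cite{SchCurves}, which is the case $m=1$ of Theorem~\ref{thm:main}; our proof of that case is different. He also showed that nonnegative polynomials on smooth compact surfaces are sos \cite{SchSurf}, and that such representations admit no general degree bounds \cite{SchBounds}. The latter result, and his counterexamples to the Helton--Nie conjecture \cite{SchShadows}, yield smooth varieties that are not $\THB$-exact, through embeddings by monomials of higher degree. Other positive results assume positive curvature \cite{HN} or treat one generic objective \cite{Nie}. To our knowledge, the decomposition in Section~2 is new, as are the three cases that decide the classification: quartic surfaces, sextic surfaces and quartic threefolds. Borrowed techniques are credited where they are used.

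\section{Nonnegative polynomials on smooth varieties}

Throughout this section $V$ is a compact real variety with ideal $I$, dimension $m$ and degree $\delta$. We will use two known facts.
\begin{enumerate}
\item[(F1)] Since $I$ is real radical, a linear polynomial that is nonnegative on $\THB_k(I)$ is $k$-sos mod $I$. Hence $V$ is $\THB$-exact if and only if, for some $k$, all linear polynomials that are nonnegative on $V_\RR$ are $k$-sos mod $I$ \cite[Sects.~2.2 and 4]{GT}.
\item[(F2)] Since $V_\RR$ is compact, a polynomial that is strictly positive on $V_\RR$ is sos mod $I$ \cite{Schm}.
\end{enumerate}

\subsection{Strictly positive polynomials}

We first record that (F2) is uniform on compact families.

\begin{lemma}\label{lem:uniform}
Let $S$ be a compact subset of a finite-dimensional subspace of $\RR[V]$. If every element of $S$ is strictly positive on $V_\RR$, then there is a $d$ such that every element of $S$ is $d$-sos mod $I$.
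\end{lemma}

\begin{proof}
Strict positivity is an open condition in the subspace. So $S$ is covered by finitely many simplices whose vertices are strictly positive. Apply (F2) to these vertices and take convex combinations.
\end{proof}

The next device comes from the proofs of the archimedean local--global principle \cite{KMS,SchSurf}.

\begin{lemma}\label{lem:unity}
Let $A$ be a commutative $\RR$-algebra and $X$ a compact space. Let $f\mapsto\bar f$ be a homomorphism from $A$ onto a dense subalgebra of $C(X,\RR)$. Suppose that $w_0,\ldots,w_r$ generate the unit ideal of $A$ and that all $\bar w_j\geq0$. Then $\sum_j\sigma_jw_j=1$ for some $\sigma_j\in A$ with $\bar\sigma_j>0$ on $X$.
\end{lemma}

\begin{proof}
Write $\sum c_jw_j=1$ and put $W=\sum w_j$. The functions $\bar w_j$ have no common zero, so $\bar W>0$. For any $b\in A$, the elements $\sigma_j=b+c_j(1-bW)$ satisfy $\sum\sigma_jw_j=1$. As $\bar b$ tends uniformly to $1/\bar W$, so does each $\bar\sigma_j$.
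\end{proof}

\subsection{Norms along linear projections}

The points at infinity of $V$ form a set $V_\infty\subseteq\PP^{n-1}(\CC)$ of dimension $m-1$. Call a real linear map $\pi:\CC^n\to\CC^m$ \emph{admissible} if $\PP(\ker\pi)$ misses $V_\infty$. In that case
\begin{equation}\label{eq:growth}
|x|\leq C(1+|\pi(x)|)\qquad\text{for all }x\in V
\end{equation}
with some constant $C$, and $\pi:V\to\CC^m$ is a finite map of degree $\delta$. Every fiber has $\delta$ points when they are counted with their local degrees. A nonsingular point $p$ has local degree one if $\ker\pi$ meets the tangent space $T_pV$ only in $0$. A fiber over a real point is invariant under conjugation, with its multiplicities. Taking a real point outside $\pi(V_\RR)$, we see that $\delta$ is even.

Fix $e\geq1$ and a basis $f_1,\ldots,f_s$ of the image in $\RR[V]$ of the polynomials of degree at most $e$. Put $f_a=\sum a_if_i$, and let $K$ be the compact set of unit vectors $a\in\RR^s$ with $f_a\geq0$ on $V_\RR$. We will multiply the values of $f_a$ along the fibers of $\pi$.

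\begin{lemma}\label{lem:norm}
There are admissible maps $\pi_1,\ldots,\pi_r$ and real polynomials $N_j(a,y)$ and $u_j(a,x)$, where $y=(y_1,\ldots,y_m)$, with the following properties.
\begin{enumerate}
\item[(i)] $f_a(x)\,u_j(a,x)=N_j(a,\pi_j(x))$ on $\CC^s\times V$, and $N_j$ has degree at most $e\delta$ in $y$.
\item[(ii)] If $a\in K$, then $N_j(a,\cdot)\geq0$ on $\RR^m$ and $u_j(a,\cdot)\geq0$ on $V_\RR$.
\item[(iii)] If $f_a,u_1,\ldots,u_r$ all vanish at $(a,p)\in\CC^s\times V$, then $a=0$ or $p$ is a singular point of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
An admissible $\pi$ makes the function field $\RR(V)$ an extension of $\RR(y)$ of degree $\delta$. Let $\chi(T)$ be the determinant of multiplication by $T+f_a$ in this extension. Its coefficients are polynomials in $a$. For each real $a$ they lie in $\RR[y]$, because $f_a$ is integral over this integrally closed ring. Hence $\chi\in\RR[a,y][T]$. By the Cayley--Hamilton theorem, after substituting $y=\pi(x)$ we have
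$$\chi(T)=(T+f_a)\,Q(T)\qquad\text{with } Q\in\RR[V][a,T].$$
Put $N_\pi=\chi(0)$ and $u_\pi=Q(0)$.

If $p_1,\ldots,p_\delta$ is the fiber over $y$, then $\chi(T)$ specializes to $\prod_i(T+f_a(p_i))$. Therefore
\begin{equation}\label{eq:products}
N_\pi(a,y)=\prod_{i=1}^{\delta}f_a(p_i),\qquad u_\pi(a,p_1)=\prod_{i=2}^{\delta}f_a(p_i).
\end{equation}
Together with \eqref{eq:growth}, this gives (i). It also gives (ii): a real point of the fiber contributes a nonnegative factor, and a conjugate pair contributes $|f_a(p_i)|^2$.

Now let $a\in\CC^s$ be nonzero, and let $p$ be a nonsingular point of $V$ with $f_a(p)=0$. Since $V$ is irreducible, the zero set $Z$ of $f_a$ on $V$ has dimension at most $m-1$. Consider three subsets of $\PP^{n-1}(\CC)$: the set $V_\infty$, the space $\PP(T_pV)$, and the closure of the set of directions $[p'-p]$ with $p'\in Z\setminus\{p\}$. Each has dimension at most $m-1$, so a generic linear space of codimension $m$ misses all three. Real maps are Zariski dense among complex ones, so we can choose a real $\pi$ for which $\PP(\ker\pi)$ misses them. This $\pi$ is admissible, $p$ occurs once in its fiber, and no other point of that fiber lies in $Z$. By \eqref{eq:products}, $u_\pi(a,p)\neq0$.

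Thus (iii) holds for the family of all admissible maps. By the Hilbert basis theorem it holds for a finite subfamily.
\end{proof}

\begin{theorem}\label{thm:decomposition}
Let $V$ be a smooth compact real variety of dimension $m$ and degree $\delta$, and let $e\geq1$. There are linear maps $\pi_1,\ldots,\pi_r:\RR^n\to\RR^m$ and constants $d$ and $M$ such that every polynomial $f$ of degree at most $e$ that is nonnegative on $V_\RR$ can be written as
$$f\equiv\tau+\sum_{j=1}^r\sigma_j\cdot(q_j\circ\pi_j)\pmod I,$$
where $\tau$ and the $\sigma_j$ are $d$-sos mod $I$, and the $q_j$ are nonnegative polynomials on $\RR^m$ of degree at most $e\delta$. Moreover, each $M-\sigma_j$ is $d$-sos mod $I$, and the coefficients of the $q_j$ are at most $M\max_{V_\RR}f$ in absolute value.
\end{theorem}

\begin{proof}
With the notation of Lemma~\ref{lem:norm}, put $w_0=f_a$ and $w_j=u_j$. Regard these as elements of
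$$A=\RR[V][a]\big/\big\langle a_1^2+\cdots+a_s^2-1\big\rangle .$$
By (iii) and the smoothness of $V$ they have no common complex zero, so they generate the unit ideal. By (ii) they are nonnegative on $X=K\times V_\RR$. Lemma~\ref{lem:unity} gives polynomials $\sigma_j(a,x)$, strictly positive on $X$, with $\sum\sigma_jw_j=1$ in $A$. We multiply by $f_a$ and use (i). For every $a\in K$ this gives
$$f_a\equiv\sigma_0(a,x)\,f_a^2+\sum_{j=1}^r\sigma_j(a,x)\,N_j(a,\pi_j(x))\pmod I .$$
Choose $M$ larger than all $\sigma_j$ on $X$. By Lemma~\ref{lem:uniform}, the polynomials $\sigma_j(a,\cdot)$ and $M-\sigma_j(a,\cdot)$ are sos mod $I$ with a degree bound independent of $a\in K$.

Any $f$ as in the statement is congruent to $tf_a$ for some $a\in K$ and $t\geq0$. Since $V_\RR$ is Zariski dense, $t$ is at most a constant times $\max_{V_\RR}f$. Take $\tau=t\sigma_0f_a^2$ and $q_j=tN_j(a,\cdot)$, and enlarge $d$ and $M$.
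\end{proof}

Theorem~\ref{thm:decomposition} carries certificates from $\RR^m$ to $V$ while adding only a constant to their degree. This applies to approximate certificates as well. Write $\Delta_k(V)$ for the Hausdorff distance between $\THB_k(I)$ and $\conv(V_\RR)$.

\begin{corollary}\label{cor:rate}
If $V$ is a smooth compact real variety, then $\Delta_k(V)=O(k^{-2})$ as $k\to\infty$, with a constant depending on $V$.
\end{corollary}

\begin{proof}
Slot \cite{Slot} proved the following. For fixed $m$ and $\delta$ there are $C$ and $t_0$ such that, if $q$ has degree at most $\delta$ and $0\leq q\leq1$ on the unit ball of $\RR^m$, then for all $t\geq t_0$
$$q+Ct^{-2}=s_0+s_1(1-|y|^2),$$
with $s_0$ and $s_1$ sums of squares of degree at most $2t$.

Apply Theorem~\ref{thm:decomposition} with $e=1$, and choose $\rho$ with $|\pi_j|<\rho$ on $V_\RR$ for all $j$. By (F2), each $\rho^2-|\pi_j|^2$ is sos mod $I$. Let $\ell$ be linear with unit gradient and with minimum $0$ on $V_\RR$. The polynomials $q_j$ in its decomposition have bounded coefficients. We apply Slot's result to them on the ball of radius $\rho$. It shows that $\ell+C't^{-2}\sum_j\sigma_j$ is $(t+d')$-sos mod $I$, where $C'$ and $d'\geq d$ do not depend on $\ell$ or $t$. Adding $C't^{-2}\sum_j(M-\sigma_j)$, we find that $\ell\geq-C'rMt^{-2}$ on $\THB_{t+d'}(I)$. As $\ell$ was arbitrary, $\Delta_{t+d'}(V)\leq C'rMt^{-2}$.
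\end{proof}

\section{Convergence and Exactness}

\subsection{Finite convergence}

All the counterexamples in this section come from one construction.

\begin{lemma}\label{lem:construction}
Let $f$ be a nonnegative polynomial of degree $\delta\geq2$ on $\RR^m$, $m\geq2$, with $f(0)=0$ and with positive definite leading form. For all but finitely many $\lambda>0$, the polynomial $h=z-z^\delta-\lambda f(x)$ generates the ideal of a smooth compact real variety $V$ of dimension $m$ and degree $\delta$. On $V_\RR$ we have $z\geq\lambda f$.
\end{lemma}

\begin{proof}
The complex critical values of $z-z^\delta$ are nonzero, and $f$ has finitely many complex critical values. So for all but finitely many $\lambda$, the polynomial $h$ and its gradient have no common complex zero.

At a singular point at infinity, both $z$ and the leading form of $f$ vanish. Hence the singular locus of the projective hypersurface has dimension at most $m-2$. A factorization of $h$ would give a singular locus of dimension at least $m-1$, so $h$ is irreducible. The origin is a nonsingular real zero of $h$, so $\langle h\rangle$ is real radical. The leading form of $h$ is negative definite, so $V_\RR$ is compact. Finally, $z=z^\delta+\lambda f\geq\lambda f$ on $V_\RR$.
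\end{proof}

Gouveia and Thomas observed that no nonconstant linear polynomial is sos on the cusp $y^2=x^3$ \cite[Sect.~4]{GT}. We arrange for this cusp to appear when a smooth variety is magnified at a point of contact with a supporting hyperplane. Rescaling as a way to rule out bounded sos representations is a known technique; see \cite{BBCP,SchBounds}.

\begin{proposition}\label{prop:counter}
Suppose that $\delta$ is even and that $(m,\delta)$ is not a Hilbert pair. Then there are a smooth compact real hypersurface $V$ of dimension $m$ and degree $\delta$, and a constant $c>0$, such that $\Delta_k(V)\geq c\,k^{-36}$ for all $k\geq1$.
\end{proposition}

\begin{proof}
Either $m\geq2$ and $\delta\geq6$, or $m\geq3$ and $\delta=4$. In the first case, put $\theta=0$ if $\delta=6$ and $\theta=1$ otherwise, and let
$$f=(x_2^2-x_1^3)^2+\theta x_1^\delta+x_2^\delta+\cdots+x_m^\delta,\qquad \varphi(s,t)=(s,t,0,\ldots,0).$$
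In the second case, let
$$f=(x_3-x_1^2)^2+(x_2^2-x_1x_3)^2+x_3^4+\cdots+x_m^4,\qquad \varphi(s,t)=(s,t,s^2,0,\ldots,0).$$
Both leading forms are positive definite. Let $V$ be given by Lemma~\ref{lem:construction}.

\emph{A family of valid inequalities.} There is a $c_0>0$ such that $z\geq c_0(x_2^2-x_1^3)^2$ on $V_\RR$. This is immediate in the first case. In the second it follows from the boundedness of $x_1$ and the identity
$$x_2^2-x_1^3=(x_2^2-x_1x_3)+x_1(x_3-x_1^2).$$
So $z\geq0$ on $V_\RR$, and $z\geq c_0x_1^6$ where $x_1\leq0$. Choose $C_0>0$ with $c_0X^6+X+C_0\geq0$ for all real $X$. Substituting $x_1=\varepsilon^2X$, we get
\begin{equation}\label{eq:valid}
z+\varepsilon^{10}x_1+C_0\varepsilon^{12}\geq0\quad\text{on }V_\RR\text{ for all }\varepsilon>0 .
\end{equation}

\emph{A local parametrization.} Near the origin, $V_\RR$ is the graph of an analytic function $z=\zeta(x)$, and $\zeta=\lambda f\cdot(1+o(1))$ as $x\to0$. Put $\psi=(\varphi,\zeta\circ\varphi)$. The polynomial $f\circ\varphi-(t^2-s^3)^2$ equals $\theta s^\delta+t^\delta$ in the first case and $s^8$ in the second. Hence
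\begin{equation}\label{eq:limit}
\varepsilon^{-12}\,\zeta\big(\varphi(\varepsilon^2X,\varepsilon^3Y)\big)\longrightarrow\lambda(Y^2-X^3)^2\qquad(\varepsilon\to0),
\end{equation}
uniformly for $(X,Y)\in[-1,1]^2$.

Let $g$ be a vector, of any length, of polynomials of degree at most $k$. We claim that
\begin{equation}\label{eq:markov}
|\partial^\alpha(g\circ\psi)|\leq C\,k^{|\alpha|}\max_{V_\RR}|g|\qquad(|\alpha|\leq4)
\end{equation}
on a fixed neighborhood of $0$, with $C$ independent of $g$ and $k$. By taking inner products with unit vectors, we may assume that $g$ is a single polynomial. On a compact smooth real algebraic manifold, the unit tangential derivatives of a polynomial are at most a constant times its degree times its maximum modulus on the manifold \cite{BLMT}. We apply this up to four times with the tangent vector fields
$$D_i=(1-\delta z^{\delta-1})\,\partial_{x_i}+\lambda(\partial_{x_i}f)\,\partial_z,$$
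each of which raises degrees by less than $\delta$. In the chart $x\mapsto(x,\zeta(x))$, the $i$-th partial derivative is $D_i$ divided by a nonvanishing analytic function. The chain rule now gives \eqref{eq:markov}.

\emph{Passing to the limit.} Suppose that $\inf_k k^{36}\Delta_k(V)=0$. Then there is a sequence of pairs $(k,\varepsilon)$ with
$$0<\varepsilon\leq1,\qquad k^3\varepsilon\to0,\qquad 2\Delta_k(V)\leq\varepsilon^{12}.$$
The linear polynomial $\ell=z+\varepsilon^{10}x_1+(C_0+1)\varepsilon^{12}$ has gradient of length at most $2$. By \eqref{eq:valid} it is nonnegative on $\THB_k(I)$. By (F1), $\ell=|g|^2$ on $V_\RR$ for a vector $g$ of polynomials of degree at most $k$. In particular, $|g|$ is bounded on $V_\RR$ uniformly along the sequence.

Expand $g\circ\psi$ at $0$ to order three, and give the monomial $s^it^j$ the weight $2i+3j$. The monomials in this expansion with weight above $6$ are $s^2t$, $st^2$ and $t^3$. So \eqref{eq:markov} gives
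$$\varepsilon^{-6}\,g\big(\psi(\varepsilon^2X,\varepsilon^3Y)\big)=P(X,Y)+O(k^3\varepsilon+k^4\varepsilon^2)$$
on $[-1,1]^2$. Here $P$ collects the terms of weight at most $6$, and is a vector of polynomials of degree at most three. The error tends to zero. By \eqref{eq:limit}, $|P|^2$ converges uniformly on the square to
$$F(X,Y)=\lambda(Y^2-X^3)^2+X+C_0+1 .$$
Sums of squares of degree at most six form a closed cone, so $F=\sum F_i^2$ for some polynomials $F_i$. Then
$$T^2+C_0+1=\sum_iF_i(T^2,T^3)^2 .$$
Each $F_i(T^2,T^3)$ must have degree at most one, and it has no linear term. So the right side is constant, which is absurd.
\end{proof}

\begin{example}
The surface \eqref{eq:sextic} is the case $m=2$, $\delta=6$, $\lambda=1$. This value of $\lambda$ is allowed. The complex critical values of $(y^2-x^3)^2+y^6$ are $0$ and $4/27$, while those of $z-z^6$ have modulus $5\cdot6^{-6/5}>1/2$. The plane $z=0$ meets the real surface only at the origin, so the obstruction does not come from a singular curve in that face.
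\end{example}

\begin{theorem}\label{thm:main}
For $m\geq1$ and even $\delta\geq2$, the following are equivalent.
\begin{enumerate}
\item Every smooth compact real variety of dimension $m$ and degree $\delta$, in any $\RR^n$, is $\THB$-exact.
\item Every smooth compact real hypersurface of degree $\delta$ in $\RR^{m+1}$ is $\THB$-exact.
\item $(m,\delta)$ is a Hilbert pair.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Proposition~\ref{prop:counter}. Assume (3), and apply Theorem~\ref{thm:decomposition} with $e=1$. By Hilbert's theorem, each $q_j$ is a sum of squares of polynomials of degree at most $\delta/2$. So every linear polynomial that is nonnegative on $V_\RR$ is $(d+\delta/2)$-sos mod $I$, and (1) follows.
\end{proof}

\subsection{One inequality at a time}

A weaker requirement than $\THB$-exactness is that each valid linear inequality has a certificate, with no common bound on the degrees. This holds for more pairs.

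\begin{theorem}\label{thm:pointwise}
For $m\geq1$ and even $\delta\geq2$, the following are equivalent.
\begin{enumerate}
\item On every smooth compact real variety $V$ of dimension $m$ and degree $\delta$, every linear polynomial that is nonnegative on $V_\RR$ is sos mod $I$.
\item $m\leq2$, or $\delta=2$, or $(m,\delta)=(3,4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2). The cases $m=1$ and $\delta=2$ follow from Theorem~\ref{thm:main}. For $m=2$, Scheiderer \cite{SchSurf} proved that all nonnegative polynomials on a nonsingular affine surface with compact real locus are sos.

For $(3,4)$ we use a theorem of Benoist \cite{Ben}: a nonnegative quartic $q$ in three variables has no bad points. That is, for every $p\in\CC^3$ there is a real polynomial $g$ with $g(p)\neq0$ such that $g^2q$ is sos. The same is trivially true in lower degree. Finitely many such polynomials $g_i$ have no common complex zero. For a linear map $\pi:\RR^n\to\RR^3$, the elements $w_i=(g_i\circ\pi)^2$ therefore generate the unit ideal of $\RR[V]$. By Lemma~\ref{lem:unity} and (F2), $\sum s_iw_i=1$ for some sums of squares $s_i$ in $\RR[V]$. Multiplying by $q\circ\pi$ shows that $q\circ\pi$ is sos mod $I$. Theorem~\ref{thm:decomposition} now gives (1).

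If (2) fails, we use the classical argument with terms of lowest order. Either $m\geq3$ and $\delta\geq6$, or $m\geq4$ and $\delta=4$. By \cite{Hil} there is a nonnegative form $F$ in $m$ variables, of degree $6$ or $4$ respectively, that is not sos. Since the sos cone is closed, we may take $F$ positive definite. Put $f=F$ if $\deg F=\delta$, and $f=F+\sum x_i^\delta$ otherwise. On the real locus of the variety in Lemma~\ref{lem:construction}, the function $z$ is nonnegative, and its power series in $x$ at the origin begins with $\lambda F$. If $z$ were sos mod $I$, comparing terms of lowest order would show that $F$ is sos.
\end{proof}

So on the surface \eqref{eq:sextic}, and on the quartic threefold in Proposition~\ref{prop:counter}, the hierarchy converges finitely for each linear objective, but no single level works for all of them.

\section{Singular Hypersurfaces}

In this section $V$ is a compact real variety with ideal $I=\langle h\rangle$ in $\RR[x_1,\ldots,x_{m+1}]$, and $V$ may be singular. For a linear polynomial $\ell$, let $Z(\ell)$ be its zero set in $V_\RR$.

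\begin{definition}
A singular point $p\in V$, real or not, is \emph{facial} if it lies in the Zariski closure in $\CC^{m+1}$ of $Z(\ell)$, for some nonzero linear $\ell$ that is nonnegative on $V_\RR$.
\end{definition}

The real facial singular points are the singular points on the boundary of $\conv(V_\RR)$. For a hypersurface, these are the convex-singular points of \cite{GN,GT}. The argument given there extends to nonreal points.

\begin{proposition}\label{prop:facial}
A compact real hypersurface with a facial singular point is not $\THB$-exact.
\end{proposition}

\begin{proof}
Let $p$ and $\ell$ be as in the definition, and suppose that $\ell=\sum g_i^2+ch$. The $g_i$ vanish on $Z(\ell)$, and hence at $p$. Also $h$ and $\nabla h$ vanish at $p$. So $\ell(p)=0$ and $\nabla\ell(p)=0$, which forces $\ell=0$. Thus $\ell$ is not sos mod $I$, and (F1) applies.
\end{proof}

For Hilbert pairs this is the only obstruction. To get a uniform degree bound we follow Scheiderer \cite{SchCurves}, and work over the ring of bounded elements of a real closed field.

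\begin{theorem}\label{thm:singular}
Let $V$ be a compact real hypersurface whose dimension and degree form a Hilbert pair. Then $V$ is $\THB$-exact if and only if it has no facial singular point.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:facial}. For the other, assume that there is no facial singular point. If $\delta=2$, then $V$ is an ellipsoid and Theorem~\ref{thm:main} applies. So let $V$ be a plane curve or a quartic surface. We use the notation of Lemma~\ref{lem:norm} with $e=1$.

\emph{Step 1: the set $E=\{a\in K: Z(f_a)\text{ is infinite}\}$ is finite.} For a curve, $E$ is empty. Let $V$ be a surface. For $a\in K$, each point of $Z(f_a)$ is nonsingular, and $f_a=0$ is the tangent plane there. So the sets $Z(f_a)$ with $a\in E$ are pairwise disjoint, and each has dimension one. The set $E$ is semialgebraic. If it were infinite, it would have dimension one, and the union of these sets would contain an open piece of the nonsingular real surface. The tangent planes along that piece form a one-dimensional family, so its Gaussian curvature vanishes. Such a piece contains a line segment. Then $V_\RR$ contains a line, contrary to compactness.

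\emph{Step 2: an ultrapower.} Suppose that $V$ is not $\THB$-exact. By (F1) there are $a_k\in K$ such that $f_{a_k}$ is not $k$-sos mod $I$. Let $R$ be the ultrapower of $\RR$ along a nonprincipal ultrafilter on the positive integers. Let $B\subseteq R$ be the ring of elements that are bounded by a real number. It is a local ring with residue field $\RR$, and its nonnegative elements are squares. Put $A=B\otimes_\RR\RR[V]$, and let $f\mapsto\bar f\in\RR[V]$ be the residue map. The sequence $(a_k)$ defines a unit vector $a$ over $B$ with $\bar a\in K$. Put $\ell=f_a\in A$.

We will show that $\ell$ is sos in $A$. This gives the desired contradiction. Indeed, such an identity consists of finitely many polynomial equations among coefficients. So it makes $f_{a_k}$ $d$-sos mod $I$ for one $d$ and infinitely many $k$.

Note that any $f\in A$ with $\bar f>0$ on $V_\RR$ is sos. To see this, write $f=\bar f+\sum\eta_ig_i$ with $g_i\in\RR[V]$ and with infinitesimal $\eta_i\geq0$. Choose real $c,M>0$ such that $\bar f-c$ and all $M+g_i$ are positive on $V_\RR$. Then apply (F2) to the terms of
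$$f=(\bar f-c)+\sum\eta_i(M+g_i)+\Big(c-M\sum\eta_i\Big).$$

Call $w\in A$ a \emph{multiplier} if $\ell w$ is sos in $A$ and $\bar w\geq0$ on $V_\RR$. By Lemma~\ref{lem:unity} and the last paragraph, it is enough to show that the multipliers generate the unit ideal. Suppose instead that they all lie in a maximal ideal $\mathfrak m$.

\emph{Step 3: $\mathfrak m$ contains $\ell$ and all partial derivatives of $h$.} Clearly $\ell$ is a multiplier. By Hilbert's theorem, each $N_j(a_k,\cdot)$ is a sum of a fixed number of squares of polynomials of degree at most $\delta/2$. These polynomials are bounded on the unit cube uniformly in $k$, and hence so are their coefficients. Therefore $N_j(a,\cdot)$ is sos in $B[y]$, and $u_j(a,\cdot)$ is a multiplier. By Lemma~\ref{lem:norm}(iii) and the Nullstellensatz, a power of each $\partial_ih$ lies in the ideal of $A$ generated by $\ell$ and the $u_j(a,\cdot)$.

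\emph{Step 4: no prime $\mathfrak q$ with $\ell\in\mathfrak q\subseteq\mathfrak m$ has a formally real residue field.} Otherwise there is a homomorphism $\phi$ from $A$ to a real closed extension $R'$ of $\RR$ with kernel $\mathfrak q$. Put $a'=\phi(a)$ and $\xi=\phi(x)$. Then $\xi$ is an $R'$-point of $V$ with $f_{a'}(\xi)=0$. The closed semialgebraic set $K$ is a finite union of sets defined by non-strict polynomial inequalities \cite[Sect.~2.7]{BCR}, and $\phi$ preserves nonnegativity on $B$. So $a'$ lies in the extension of $K$ to $R'$.

Suppose first that $a'\in E$. By the Tarski--Seidenberg principle, every real polynomial that vanishes on $Z(f_{a'})$ vanishes at $\xi$, and so lies in $\mathfrak q$. Since there is no facial singular point, these polynomials and the $\partial_ih$ generate the unit ideal of $\RR[V]$. This contradicts Step 3.

Now suppose that $a'\notin E$. By Step 1, uniform finiteness and the Tarski--Seidenberg principle, $f_{a'}$ has finitely many zeros among the $R'$-points of $V$. The ring $\phi(B)$ is the quotient of a convex subring of a real closed field by a prime ideal. Such a quotient has a real closed fraction field $L$, and is convex in $L$. Since the finite zero set is defined over $L$, the coordinates of $\xi$ lie in $L$. They are bounded by a real number, so they lie in $\phi(B)$. Hence $B$ maps onto $A/\mathfrak q$, and therefore onto the field $A/\mathfrak m$. It follows that $\mathfrak m=\{f\in A:\bar f(p)=0\}$ for some $p\in V_\RR$. By Step 3, $p$ is a singular point in $Z(f_{\bar a})$, contrary to our assumption.

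\emph{Step 5: a multiplier outside $\mathfrak m$.} By Step 4, the ring $A_{\mathfrak m}/\langle\ell^2\rangle$ has no prime with a formally real residue field. So $-1$ is a sum of squares in it \cite[Sect.~4.3]{BCR}. Every element is a difference of two squares, so every element of this ring is a sum of squares. We apply this to $\ell$ and clear denominators. This gives
$$g^2\ell=\sigma+c\,\ell^2$$
with $g,c\in A$, $g\notin\mathfrak m$, and $\sigma$ sos in $A$. Put $w=g^2-c\ell$. Then $w\notin\mathfrak m$ and $\ell w=\sigma$. At points of $V_\RR$ where $\bar\ell>0$ we have $\bar w=\bar\sigma/\bar\ell\geq0$. At the remaining points, $\bar w=\bar g^2\geq0$. So $w$ is a multiplier outside $\mathfrak m$, a contradiction.
\end{proof}

For a curve, each $Z(\ell)$ is finite, so all facial singular points are real. Thus a compact real plane curve is $\THB$-exact if and only if it has no convex-singular point. By Proposition~\ref{prop:counter}, the criterion in Theorem~\ref{thm:singular} fails for every pair that is not a Hilbert pair.

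\section{More Examples}

Our first example shows that smoothness in Theorem~\ref{thm:main} cannot be weakened to smoothness at the real points.

\begin{example}
For $\mu>0$, let
$$h=(x^2+y^2-1)^2+z^4-\mu z(1+x^2).$$
Write $h=y^4+by^2+c$ over $\CC(x,z)$. Such a quartic can factor only if $b^2-4c$ or $c$ is a square. The first is divisible by $z$ exactly once. The second is monic of degree four in $z$, with a linear term and no cubic term. So neither is a square, and $h$ is irreducible.

The real locus is compact and lies in $z\geq0$. It meets $z=0$ in the unit circle, along which $\partial_zh\neq0$. In $z>0$ it is the level set at $\mu$ of a rational function, which has finitely many critical values. So for all but finitely many $\mu$, every real point is nonsingular. However, $(i,\sqrt2,0)$ is a singular point on the Zariski closure of the circle. By Proposition~\ref{prop:facial}, this quartic surface is not $\THB$-exact.
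\end{example}

In the smooth hypersurfaces considered in \cite{GT}, the first nontrivial theta body was already exact. This always holds for ellipsoids. For every other Hilbert pair, the number of steps is not bounded in terms of $m$ and $\delta$. Scheiderer \cite{SchGenus} found this for quartic curves, and a similar degeneration covers the remaining pairs.

\begin{example}
Let $p_t(x)=t+x^3-x^\delta$, with $\delta\geq4$ even and $t>0$ small. Consider the smooth compact curve $y^2=p_t(x)$ or, for $\delta=4$, the smooth compact surface $y^2+z^2=p_t(x)$. The minimum of $x$ on the real locus is the negative root $\alpha_t$ of $p_t$, and $\alpha_t\to0$ as $t\to0$.

Suppose that $x-\alpha_t$ is $k$-sos. We set $z=0$, replace $y^2$ by $p_t$, and keep the part that is even in $y$. This gives
$$x-\alpha_t=\sum A_i(x)^2+p_t(x)\sum B_i(x)^2,\qquad\deg B_i\leq k\delta .$$
All $A_i$ vanish at $\alpha_t$. Differentiating there gives $\sum B_i(\alpha_t)^2=1/p_t'(\alpha_t)$, which tends to infinity. On $[1/4,1/2]$ we have $\sum B_i^2\leq(x-\alpha_t)/p_t$, which stays bounded. For polynomials of bounded degree these two facts are incompatible. So the least exact level tends to infinity as $t\to0$.
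\end{example}

Two questions remain. Outside the Hilbert pairs, we have no geometric test for the $\THB$-exactness of an individual smooth variety, even for surfaces in $\RR^3$. For the surface \eqref{eq:sextic}, our results place $\Delta_k$ between constant multiples of $k^{-36}$ and $k^{-2}$ for large $k$, and we do not know the true exponent.

\begin{thebibliography}{99}

\bibitem{Ben} O.~Benoist. On the bad points of positive semidefinite polynomials. \emph{Math. Z.} 300 (2022). arXiv:2103.16134.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BBCP} J.-M.~Bony, F.~Broglia, F.~Colombini and L.~Pernazza. Nonnegative functions as squares or sums of squares. \emph{J. Funct. Anal.} 232 (2006).

\bibitem{BLMT} L.~Bos, N.~Levenberg, P.~Milman and B.~A.~Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\RR^N$. \emph{Indiana Univ. Math. J.} 44 (1995).

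\bibitem{GN} J.~Gouveia and T.~Netzer. Positive polynomials and projections of spectrahedra. \emph{SIAM J. Optim.} 21 (2011). arXiv:0911.2750.

\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas. Theta bodies for polynomial ideals. \emph{SIAM J. Optim.} 20 (2010). arXiv:0809.3480.

\bibitem{GT} J.~Gouveia and R.~R.~Thomas. Convex hulls of algebraic sets. arXiv:1007.1191, 2010.

\bibitem{HN} J.~W.~Helton and J.~Nie. Semidefinite representation of convex sets. \emph{Math. Program.} 122 (2010).

\bibitem{Hil} D.~Hilbert. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \emph{Math. Ann.} 32 (1888).

\bibitem{KMS} S.~Kuhlmann, M.~Marshall and N.~Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. \emph{Adv. Geom.} 5 (2005).

\bibitem{Nie} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.} 146 (2014). arXiv:1206.0319.

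\bibitem{OO} M.~Omar and B.~Osserman. Strong nonnegativity and sums of squares on real varieties. \emph{J. Pure Appl. Algebra} 217 (2013). arXiv:1101.0826.

\bibitem{SchBounds} C.~Scheiderer. Non-existence of degree bounds for weighted sums of squares representations. \emph{J. Complexity} 21 (2005).

\bibitem{SchSurf} C.~Scheiderer. Sums of squares on real algebraic surfaces. \emph{Manuscripta Math.} 119 (2006).

\bibitem{SchGenus} C.~Scheiderer. Convex hulls of curves of genus one. \emph{Adv. Math.} 228 (2011).

\bibitem{SchCurves} C.~Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).

\bibitem{SchShadows} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).

\bibitem{Schm} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Math. Ann.} 289 (1991).

\bibitem{Slot} L.~Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.} 32 (2022).

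\end{thebibliography}

\end{document}
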